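\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{Posterior Sampling in Factored MDPs:\\ Sharper Regret, Even When Rewards Change}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a factored Markov decision process with horizon $\tau$ and $m$ state variables, each taking $K$ values and having $J$ parent configurations. Osband and Van Roy bounded the regret of posterior sampling (PSRL) over $T$ steps by $\tilde O(\tau m\sqrt{JKT})$. Their theorem and its later refinements require the same reward function in every episode. We remove this requirement and lower the bound. For any prior over the dynamics and the whole sequence of reward functions, with rewards seen only along the trajectory, the leading term of the regret of PSRL is $\tilde O(\sqrt{\tau mJKT})$. If a fair coin decides in each episode between PSRL and the greedy policy, then $K$ can be replaced by $\min\{K,\log|\Xc|\}$, where $\Xc$ is the set of state-action pairs. Without the coin it cannot. Both algorithms call a planner once per episode. By duality the sharper rate is also attainable against every oblivious adversary.
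\end{abstract}

\section{Introduction}

An agent that learns to control an unknown Markov decision process (MDP) pays a price that grows with the number of states. Factored MDPs avoid this price by describing the state through many variables, each influenced by only a few others. Osband and Van Roy \cite{ovr} showed that posterior sampling (PSRL) and an optimistic algorithm have regret polynomial in the size of this description.

Their rate has since been improved by optimistic algorithms with variance-dependent bonuses \cite{tian,chen}. The best bound we know for the episodic problem is that of Chen, Hu, Li and Wang \cite{chen}. Other work treats average rewards \cite{xu} and unknown graphs \cite{rm}. For unfactored MDPs, Goo and Hong \cite{goo} proved that PSRL has the minimax leading term under every prior.

All of these results keep the rewards fixed. Yet a network of warehouses may obey the same dynamics for years while its prices change daily. For unfactored MDPs, arbitrary reward sequences with bandit feedback and unknown transitions were treated in \cite{jin}. The optimal dependence on the number of states, and the minimax rate, were found recently \cite{kulkarni,li,zhang}. Those bounds are exponential in the number of state variables. The general framework of Liu, Wei and Zimmert \cite{lwz} allows structured dynamics, but it multiplies an estimation complexity by a decision complexity, and in a factored MDP both grow with the size of the description.

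We strengthen the PSRL theorem of \cite{ovr} in two ways. The prior may now be any distribution over dynamics and \emph{sequences} of reward functions, and the leading term is smaller. For a simple variant of PSRL, the leading cost of the unknown dynamics is, up to logarithms, never more than in \cite{chen}, and it is polynomially less when there are many small variables. We know of no earlier analysis of factored MDPs with arbitrary reward sequences and bandit feedback.

The proof builds on the information-theoretic analysis of Thompson sampling \cite{russo} and its extension to reward sequences \cite{bdkp,bs}. The difficulty here is that the agent does not know how often it visits each state, and these frequencies may be correlated with the rewards. We show that this correlation has only a lower-order cost, because rewards that are correlated with the dynamics reveal them.

\section{Problem formulation}

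Let $\Sc$ and $\Ac$ be finite and let $\Xc=\Sc\times\Ac$. There are $L$ episodes of $\tau$ steps, and $T=L\tau$. Each episode starts from a known distribution $\rho$. An \emph{environment} $\theta$, fixed before play begins, specifies a transition kernel $P$, mean reward functions $r_1,\dots,r_L:\Xc\to[0,1]$, and the law of the reward noise.

A policy $\mu$ assigns an action to each state and stage. We write $\Prob^{Q,\mu}$ and $\E^{Q,\mu}$ for the law and expectation of the trajectory $(x_1,\dots,x_\tau,s_{\tau+1})$ under a kernel $Q$. A distribution over policies may take the place of $\mu$. Put $V(Q,\mu,r)=\E^{Q,\mu}\sum_h r(x_h)$. In episode $k$ the agent chooses a policy $\mu_k$, using the record $\Fc_k$ of earlier policies, trajectories and rewards. Its regret is
\[
\Reg(T)=\max_\mu\sum_{k=1}^L V(P,\mu,r_k)-\sum_{k=1}^L V(P,\mu_k,r_k).
\]
The maximum is attained by an optimal policy of $M^*=(P,r^*)$, where $r^*=\frac1L\sum_k r_k$. Let $\Psi\le\tau$ be the largest span, over all stages, of the optimal value functions of $M^*$. When $r_1=\dots=r_L$, this is the problem of \cite{ovr}, scaled so that the mean reward per step is at most one.

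\section{Factored MDPs}

We follow the notation of \cite{ovr}. Let $\Sc=\Sc_1\times\dots\times\Sc_m$ and $\Xc=\Xc_1\times\dots\times\Xc_n$. For a set $Z$ of coordinates, $x[Z]\in\Xc[Z]$ is the restriction of $x$ to $Z$. The agent knows the scopes $Z^P_1,\dots,Z^P_m$ and $Z^R_1,\dots,Z^R_l$.

\begin{definition}[Rows]
Transition factor $j$ has one row for each element of $\Xc[Z^P_j]$, and reward factor $i$ has one row for each element of $\Xc[Z^R_i]$. A pair $x$ uses one row of each factor, namely the row of its restriction. We call these rows $e^P_j(x)$ and $e^R_i(x)$. The number of steps at which a trajectory uses row $e$ is $\nu(e)\le\tau$.
\end{definition}

\begin{definition}[Factored environment]
Each row $e$ of transition factor $j$ carries a distribution $P_e$ on $\Sc_j$, each reward row carries numbers $r_k(e)\ge0$, and
\[
P(s\mid x)=\prod_{j=1}^m P_{e^P_j(x)}(s[j]),\qquad r_k(x)=\sum_{i=1}^l r_k(e^R_i(x)).
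\]
At each step the agent sees $r_k(e^R_i(x))$ plus noise, for every $i$. Given $\theta$, $x$ and the past, this noise is centered and $\sigma_i$-sub-Gaussian, and the next state is drawn independently of it.
\end{definition}

Let $b_i\in[0,1]$ be a constant that bounds $|r_k(e)-r_{k'}(e)|$ over all episodes and all rows of reward factor $i$. The choice $b_i=1$ is always valid, and $b_i=0$ means that the factor is fixed. Put $b=\min\{1,\sum_ib_i\}$ and $\sigma=\max_i\sigma_i$. We count rows and parameters by
\[
N_P=\sum_j|\Xc[Z^P_j]|,\qquad N_R=\sum_i|\Xc[Z^R_i]|,\qquad d_P=\sum_j|\Xc[Z^P_j]|\,|\Sc_j|,
\]
with totals $N=N_P+N_R$ and $d=d_P+N_R$.

\section{Results}

The algorithms, given in Section \ref{sec:alg}, use a planner with accuracy $\eta\ge0$. The symbol $\lesssim$ hides absolute constants. Define $\Lambda=\log(2Td(1+\sigma))$, $\Lambda_\Xc=\log(2T|\Xc|)$ and
\[
\Rc=\Lambda\sum_{i=1}^l\sqrt{(\sigma_i^2+\tau b_i^2)\,|\Xc[Z^R_i]|\,T},\qquad
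\Bc=(1+\sigma)\tau^2(N+m^2)\,d\,\Lambda^3+\eta L .
\]

\begin{theorem}[Expected regret of PSRL]\label{thm:ps}
For every prior over factored environments, both PSRL and PSRL-Greedy satisfy
\[
\E[\Reg(T)]\lesssim\Rc+\Lambda\sqrt{(\E[\Psi]+\tau b^2)\,d_P\,T}+\Bc .
\]
\end{theorem}

With fixed rewards, $\Rc$ agrees up to logarithms with the reward term of \cite[Theorem 1]{ovr}. The transition term there is $\E[\Psi]\sum_j\sqrt{|\Xc[Z^P_j]||\Sc_j|T}$. Theorem \ref{thm:ps} moves both the span and the sum inside the square root, which gains a factor $\sqrt{m\E[\Psi]}$ when the factors have equal size. Our next result replaces the number of transition parameters by the number of rows.

\begin{theorem}[Expected regret of PSRL-Greedy]\label{thm:coin}
For every prior over factored environments, PSRL-Greedy also satisfies
\[
\E[\Reg(T)]\lesssim\Rc+\sqrt{\tau N_PT\,\Lambda\Lambda_\Xc}+\Bc .
\]
\end{theorem}

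\begin{theorem}[Regret against an oblivious adversary]\label{thm:adv}
Suppose the observed rewards of factor $i$ lie in $[0,C_i]$, where $\sum_iC_i\le1$, so that we may take $\sigma\le1$. There is an algorithm that in every such environment satisfies
\[
\E[\Reg(T)]\lesssim\Lambda\sum_{i=1}^lC_i\sqrt{\tau|\Xc[Z^R_i]|T}+\sqrt{\tau T\Lambda\min\{d_P\Lambda,\,N_P\Lambda_\Xc\}}+\tau^2(N+m^2)\,d\,\Lambda^3 .
\]
\end{theorem}

The bounds are easiest to compare in a symmetric problem. Our $\tilde O$ hides powers of $\Lambda$ only. It does not hide $\log|\Xc|$, which grows at least linearly with $m$.

\begin{corollary}[A symmetric problem]\label{cor}
Let $l\le m$ and $|\Sc_j|=K\ge2$, let every factor have $J$ rows, and let the observed rewards of each factor lie in $[0,1/l]$. Then
\[
\tilde O\Big(\sqrt{\tau mJT\min\{K,\log|\Xc|\}}+\tau^2m^2(J+m)JK\Big)
\]
bounds both the Bayesian regret of PSRL-Greedy with exact planning and the minimax expected regret.
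\end{corollary}

The leading terms in this problem are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & Rewards & Leading term\\ \hline
Osband and Van Roy \cite{ovr} & fixed & $\tau m\sqrt{JKT}$\\
Tian, Qian and Sra \cite{tian} & fixed & $m\sqrt{\tau JT}$, times a power of $\log|\Xc|$\\
Chen, Hu, Li and Wang \cite{chen} & fixed & $\sqrt{\tau mJT\log|\Xc|}$\\
Corollary \ref{cor} & arbitrary & $\sqrt{\tau mJT\min\{K,\log|\Xc|\}}$\\ \hline
\end{tabular}
\end{center}
For binary variables the last line improves on the third by a factor of order $\sqrt m$. For a single factor it reduces to the known tabular rate \cite{li,zhang}, which we do not claim as new. The comparison concerns leading terms, since our additive term is larger than that of \cite{ovr}. Our bounds hold in expectation, whereas those for the optimistic algorithms hold with high probability.

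Two lower bounds, proved in Appendix \ref{app:lower}, explain the form of these results. Changing rewards force the factor $\sqrt\tau$ in $\Rc$, and Theorem \ref{thm:coin} is false for PSRL itself.

\begin{proposition}[The reward term is necessary]\label{prop:reward}
Let $\tau\ge2$, $L\ge J\ge2$ and $\sum_iC_i\le1$. There is a factored problem with known transitions, $J+1$ rows per reward factor and noiseless rewards in $[0,C_i]$, in which every algorithm has worst-case expected regret at least $\frac1{40}\sum_iC_i\sqrt{\tau JT}$.
\end{proposition}

\begin{proposition}[PSRL pays for every parameter]\label{prop:ps}
Let $A\ge2$ and let $L\ge A^3$ be even. There is a prior with $m=l=1$, $\tau=3$, $A$ actions and $3A+1$ states under which PSRL with exact planning has expected regret at least $\sqrt{A^3L}/23-3$.
\end{proposition}

In Proposition \ref{prop:ps}, $d_P$ has order $A^3$ while $N$ has order $A^2$.

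\section{Confidence sets}

Confidence sets appear only in the analysis, and only for the transitions. We use the Hellinger distance $H$, given by $H^2(p,p')=\int(\sqrt{dp}-\sqrt{dp'})^2\le2$. Recall that $H^2$ is jointly convex, subadditive over products and at most the Kullback--Leibler divergence, and that $\|p-p'\|_1\le2H(p,p')$. Write $pf$ for the mean of $f$ under $p$. The Cauchy--Schwarz and triangle inequalities give
\begin{gather}
|pf-p'f|\le H(p,p')\sqrt{2pf^2+2p'f^2},\label{H1}\\
|\sqrt{pf}-\sqrt{p'f}|\le\sqrt B\,H(p,p')\quad\text{and}\quad pf\le2p'f+2BH^2(p,p')\qquad\text{if }0\le f\le B.\label{H2}
\end{gather}

Fix a large absolute constant $c_0$ and put $\delta=\exp(-c_0\Lambda)$. Let $n_k(e)$ count the uses of transition row $e$ before episode $k$. Let $\hat P_{k,e}$ be the empirical distribution of their outcomes, chosen arbitrarily if $n_k(e)=0$.

\begin{definition}[Widths]
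A row $e$ of transition factor $j$ has width $w_k(e)=\min\{1,|\Sc_j|\Lambda/n_k(e)\}$. A trajectory has width $\Phi_k=\min\{1,\sum_e\nu(e)w_k(e)\}$. The set $\Pc_k$ consists of the factored kernels $Q$ with $H^2(Q_e,\hat P_{k,e})\le(2c_0+3)w_k(e)$ for all transition rows.
\end{definition}

Since $w_k\le1$, every trajectory satisfies
\begin{equation}\label{trunc}
\nu(e)w_k(e)\le\tau\Phi_k,\qquad\sum_e\nu(e)w_k(e)\le m\tau\Phi_k .
\end{equation}

\begin{lemma}[Total width]\label{lem:width}
The trajectories actually observed satisfy $\sum_k\Phi_k\lesssim d_P\Lambda^2$.
\end{lemma}
\begin{proof}
At most $N_P\log_2(T+1)$ episodes have $n_{k+1}(e)>2n_k(e)$ for some $e$, and each contributes at most one. In the other episodes, a visited row has $\nu(e)/n_k(e)\le2(n_{k+1}(e)-n_k(e))/n_{k+1}(e)$. These ratios sum over $k$ to at most $2(1+\log T)$. Multiply by $|\Sc_j|\Lambda$ and sum over rows.
\end{proof}

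\section{Algorithms}\label{sec:alg}

The planner $\Gamma$ is a fixed measurable map from factored MDPs to policies whose value from $\rho$ is within $\eta$ of optimal. The choice $\eta=\sqrt{\tau/L}$ contributes $\sqrt T$ to $\Bc$. Write $\E_k=\E[\,\cdot\mid\Fc_k]$. The \emph{mean MDP} $(\bar P_k,\bar r_k)$ is the factored MDP with rows $\bar P_{k,e}=\E_kP_e$ and $\bar r_k(e)=\E_kr_k(e)$.

\begin{algorithm}[H]
\caption{PSRL ($p=1$) and PSRL-Greedy ($p=1/2$)}
\begin{algorithmic}[1]
\FOR{episodes $k=1,\dots,L$}
\STATE toss a coin that shows heads with probability $p$
\IF{heads}
\STATE draw $(P',r'_1,\dots,r'_L)$ from the posterior and set $\mu_k=\Gamma(P',\frac1L\sum_tr'_t)$
\ELSE
\STATE set $\mu_k=\bar\mu_k:=\Gamma(\bar P_k,\bar r_k)$
\ENDIF
\STATE follow $\mu_k$ for one episode and update the posterior
\ENDFOR
\end{algorithmic}
\end{algorithm}

With fixed rewards and $p=1$ this is the usual PSRL. Sampling the best decision in hindsight is the standard form of Thompson sampling for reward sequences \cite{bs}. A mixture of sampling and greedy play was studied for stochastic bandits in \cite{ets}.

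\section{Analysis}

Let $\mu^*=\Gamma(M^*)$, and let $\pi_k$ be the law of $\mu_k$ given $\Fc_k$. Given $\Fc_k$, the policy $\mu_k$ is independent of $\theta$, and $\pi_k$ dominates one half of the posterior law of $\mu^*$. For every row define
\[
q(e)=\E^{P,\mu^*}\nu(e),\qquad\bar q_k(e)=\E_kq(e),\qquad u_k(e)=\E^{P,\pi_k}\nu(e).
\]
For reward rows put $D_k(e)=r_k(e)-\bar r_k(e)$. Values are linear in the rewards, so
\begin{equation}\label{decomp}
\E[\Reg(T)]\le\eta L+\E\sum_k(\Delta^R_k+\Delta^P_k),
\end{equation}
where
\[
\Delta^R_k=\sum_{\text{reward rows }e}\E_k\big[(q(e)-u_k(e))D_k(e)\big],\qquad
\Delta^P_k=\E_k\big[V(P,\mu^*,\bar r_k)-V(P,\mu_k,\bar r_k)\big].
\]
We drop $k$ and $e$ from the notation when they are fixed.

\subsection{Decomposing distances and variances}

The first lemma replaces the $L_1$ factor bound of \cite{ovr}. It is a truncated form of the known subadditivity of squared Hellinger distance along a sequence \cite{jayram,foster}.

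\begin{lemma}[Distance between trajectory laws]\label{lem:traj}
For factored kernels $Q,Q'$ and any policy, or distribution over policies, $\mu$,
\[
H^2(\Prob^{Q,\mu},\Prob^{Q',\mu})\le13\,\E^{Q,\mu}\min\Big\{1,\sum_e\nu(e)H^2(Q_e,Q'_e)\Big\}.
\]
\end{lemma}
\begin{proof}
By convexity we may take a single policy. Let $a_h=H^2(Q(x_h),Q'(x_h))$ and $a=\E^{Q,\mu}\min\{1,\sum_ha_h\}$. By subadditivity over products it suffices to prove the bound $13a$.

Write $p,p'$ for the two probabilities of a prefix $(s_1,\dots,s_h)$. Stop at the first prefix for which (i) $h=\tau+1$, (ii) $p'>4p$, or (iii) $a_1+\dots+a_h>1$. Replacing an unstopped prefix by its one-step extensions lowers $\sum\sqrt{pp'}$ by $\sqrt{pp'}\,a_h/2\le pa_h$. Hence $\sum(\sqrt p-\sqrt{p'})^2\le2a$, where the sum is over stopped prefixes.

In case (i), a stopped prefix contributes $(\sqrt p-\sqrt{p'})^2$ to the full squared distance. Otherwise its extensions contribute at most $p+p'$. This is at most $5(\sqrt p-\sqrt{p'})^2$ in case (ii), and at most $3p+2(\sqrt p-\sqrt{p'})^2$ in case (iii). Case (iii) has probability at most $a$ under $Q$, so the total is at most $10a+3a$.
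\end{proof}

If $(Q,r)$ has optimal values $V_h$, define its gaps $g_h(x)=V_h(s)-r(x)-Q(x)V_{h+1}\in[0,\tau]$, where $s$ is the state in $x$. Every trajectory satisfies
\begin{equation}\label{tele}
\sum_hr(x_h)=V_1(s_1)-\sum_hg_h(x_h)+\sum_h\big(V_{h+1}(s_{h+1})-Q(x_h)V_{h+1}\big).
\end{equation}
In particular, $\E^{Q,\mu}\sum_hg_h(x_h)$ is the suboptimality of $\mu$. We also need a version of the total variance argument of \cite{azar}.

\begin{lemma}[Total variance]\label{lem:var}
If every $V_h$ has span at most $\psi$, then $\E^{Q,\mu}\sum_h\Var_{Q(x_h)}(V_{h+1})\le4\psi\tau$ for every $\mu$.
\end{lemma}
\begin{proof}
Let $U_h=V_h-\min V_h\in[0,\psi]$. Since $\min V_h\ge\min V_{h+1}$, we have $U_h(s_h)-Q(x_h)U_{h+1}\le1+g_h(x_h)$. Since $U_{\tau+1}=0$, the expected sum of variances is at most
\[
\E^{Q,\mu}\sum_h\big[U_h(s_h)^2-(Q(x_h)U_{h+1})^2\big]\le2\psi\,\E^{Q,\mu}\sum_h(1+g_h(x_h))\le4\psi\tau.\qedhere
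\]
\end{proof}

\subsection{Concentration of the posterior}

Call episode $k$ \emph{typical} if $\bar P_k\in\Pc_k$ and $\Prob(P\in\Pc_k\mid\Fc_k)\ge1-\delta$. This property is determined by $\Fc_k$.

\begin{lemma}[Coverage]
Each episode is typical with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
The empirical law $\hat p$ of $t$ independent draws from a law $p$ on $\Sc_j$ satisfies $\Prob(\mathrm{KL}(\hat p\|p)>y)\le(t+1)^{|\Sc_j|}\exp(-ty)$ \cite[Theorem 11.2.1]{ct}. Condition on $\theta$ and take a union bound over rows and $t\le T$. With probability at least $1-\delta^2$, all rows satisfy $H^2(P_e,\hat P_{k,e})\le(2c_0+2)w_k(e)$. By Markov's inequality, with probability at least $1-\delta$ this event has posterior probability at least $1-\delta$. Convexity and $2\delta\le1/T\le w_k(e)$ then give $\bar P_k\in\Pc_k$.
\end{proof}

\paragraph{Negligible errors.}
Every quantity integrated below is bounded, or has its second moment given $(\Fc_k,\theta)$ bounded, by a fixed power of $\exp(\Lambda)=2Td(1+\sigma)$. All denominators are at least $1/T$, and sums over $\Xc$ carry weights of total mass at most $2\tau$. Discarding an event of probability $\delta$, or perturbing a parameter by $\delta$, therefore changes the final bound by at most $\sqrt\delta$ times such a power. This is $O(1)$ when $c_0$ is large, and we omit these errors. From now on, sums over $k$ run over typical episodes, and inside $\E_k$ we may use bounds that hold when $P\in\Pc_k$.

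Define the following quantities, all determined by $\Fc_k$:
\[
\varphi_k(\mu)=\E^{\bar P_k,\mu}\Phi_k,\qquad\eps_k=\frac1T+\E_k\varphi_k(\mu_k),\qquad\lambda_k(e)=\E^{\bar P_k,\pi_k}\nu(e)+\tau\eps_k .
\]
We have $\E_k\varphi_k(\mu^*)\le2\eps_k$. For PSRL-Greedy we also have $\varphi_k(\bar\mu_k)\le2\eps_k$.

\begin{lemma}[Visit frequencies]\label{lem:visit}
We have $\E\sum_k\eps_k\lesssim d_P\Lambda^2$. In a typical episode:
\begin{enumerate}
\item[(a)] $H^2(\Prob^{Q,\mu},\Prob^{Q',\mu})\lesssim\varphi(\mu)$ and $\E^{Q,\mu}\Phi\lesssim\varphi(\mu)$ for all $Q,Q'\in\Pc_k$ and all $\mu$;
\item[(b)] $\bar q+1/L\lesssim\lambda$ for every row, and $\lambda w\le2\tau\eps$ for every transition row;
\item[(c)] if $P\in\Pc_k$, then $u\lesssim\lambda$ and $|u-\lambda|\lesssim\sqrt{\tau\eps\lambda}$ for every row.
\end{enumerate}
\end{lemma}
\begin{proof}
Any two kernels in $\Pc_k$ satisfy $H^2(Q_e,Q'_e)\lesssim w(e)$. Lemma \ref{lem:traj} and \eqref{H2} therefore give
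\[
H^2(\Prob^{Q,\mu},\Prob^{Q',\mu})\lesssim\E^{Q,\mu}\Phi,\qquad\E^{Q',\mu}\Phi\lesssim\E^{Q,\mu}\Phi .
\]
Since $\bar P\in\Pc_k$, this proves (a). It also gives $\eps_k\lesssim1/T+\E_k\E^{P,\pi_k}\Phi_k$. The last term is the expected width of the observed trajectory, so Lemma \ref{lem:width} bounds $\E\sum_k\eps_k$.

By (a) and \eqref{H2}, $q\lesssim\E^{\bar P,\mu^*}\nu+\tau\varphi(\mu^*)$ when $P\in\Pc_k$. Taking $\E_k$ gives $\bar q\lesssim\lambda$. Also $\lambda\ge\tau\eps\ge1/L$, and $\lambda w\le2\tau\eps$ follows from \eqref{trunc}. Finally, \eqref{H2} applied to the trajectory laws of $\pi_k$ gives $|\sqrt u-\sqrt\lambda|\lesssim\sqrt{\tau\eps}\le\sqrt\lambda$, which implies (c).
\end{proof}

The next two lemmas limit how far the posterior can move, and are proved in Appendix \ref{app:mart}. The first is a normalized form of the coordinate entropy argument of \cite{bs}. The second is the standard Hellinger supermartingale bound, used for example in \cite{foster}.

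\begin{lemma}[Movement of posterior means]\label{lem:move}
Let $(q_z)_{z\in I}$ be finitely many nonnegative functions of $\theta$ whose sum is $q(e)$. Put $\bar q_{k,z}=\E_kq_z$ and $\iota_k=\sum_z\E_k(\sqrt{\bar q_{k+1,z}}-\sqrt{\bar q_{k,z}})^2$. Then
\begin{equation}\label{move}
\E\sum_k\frac{\iota_k}{\lambda_k(e)}\lesssim\Lambda\log(2|I|T),\qquad\E\max_k\frac{q(e)}{\lambda_k(e)}\lesssim\Lambda,
\end{equation}
where $k$ ranges over typical episodes. If the variables $Y_z$ are determined by $\Fc_{k+1}$ and $B\ge0$, then
\begin{equation}\label{cov}
\sum_z\E_k[(q_z-\bar q_{k,z})Y_z]\le2\sqrt{\iota_k\textstyle\sum_z\bar q_{k,z}\E_kY_z^2}+B\iota_k+\tau\sum_z\E_k(|Y_z|-B)_+ .
\end{equation}
\end{lemma}

\begin{lemma}[Information about a finite label]\label{lem:label}
Let $\Theta$ be a function of $\theta$ with at most $M$ values. Let $\alpha_k$ be the squared Hellinger distance between the laws of the record of episode $k$ given $(\Fc_k,\Theta)$ and given $\Fc_k$. With probability at least $1-\delta$, $\sum_k\alpha_k\le\log M+2\log(1/\delta)$.
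\end{lemma}

\subsection{The cost of changing rewards}

Let $\Theta$ list the entries of every transition row $P_e$, together with $r_1(e)$ and $q(e)$ for every reward row, all rounded down to multiples of $\delta$. Then $\log M\lesssim d\Lambda$, although the reward sequence itself has $LN_R$ parameters. A related label, consisting of the dynamics and the comparator policy, is used in \cite{lwz}.

For a reward row define
\[
\tilde D_k=\E[D_k\mid\Fc_k,\Theta],\qquad\beta_k=(1+q/\lambda_k)(\eps_k+\alpha_k).
\]
We claim that
\begin{equation}\label{beta}
\E\sum_k\beta_k\lesssim d\Lambda^2 .
\end{equation}
For the part with $\eps_k$, use $\E_k[q/\lambda_k]\lesssim1$ and Lemma \ref{lem:visit}. The part with $\alpha_k$ is at most $(1+\max_kq/\lambda_k)\sum_k\alpha_k$, which is controlled by \eqref{move} and Lemma \ref{lem:label}.

\begin{lemma}[The label says little about current rewards]\label{lem:tilde}
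In a typical episode, if $P\in\Pc_k$, then $\lambda\tilde D^2\lesssim(\tau+\sigma^2)(\eps+\alpha)$.
\end{lemma}
\begin{proof}
Let the row belong to reward factor $i$. Let $Y$ be the sum, over its uses in episode $k$, of the observed reward minus $\bar r_k(e)$. Then $Y$ is $\nu D$ plus a sum of martingale differences, and $\nu^2\le\tau\nu$. Therefore
\begin{equation}\label{Y}
\E_k[Y\mid\theta]=uD,\qquad\E_k[Y^2\mid\theta]\le2u(\sigma_i^2+\tau D^2).
\end{equation}
Among environments with the same label, $u$ varies by at most $\tau^2d\delta\le1/L\le\tau\eps$. Hence the bounds of Lemma \ref{lem:visit}(c) hold for all environments that share the true label. Since $|D|\le1$ and $\E_kD=0$,
\[
\big|\E_k[Y\mid\Theta]-\lambda\tilde D\big|+|\E_kY|\lesssim\sqrt{\tau\eps\lambda},\qquad
\E_k[Y^2\mid\Theta]+\E_kY^2\lesssim(\tau+\sigma^2)\lambda .
\]
By \eqref{H1}, $|\E_k[Y\mid\Theta]-\E_kY|\lesssim\sqrt{(\tau+\sigma^2)\lambda\alpha}$. Together these give $\lambda|\tilde D|\lesssim\sqrt{(\tau+\sigma^2)(\eps+\alpha)\lambda}$.
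\end{proof}

\begin{lemma}[Reward regret]\label{lem:reward}
Both algorithms satisfy $\E\sum_k\Delta^R_k\lesssim\Rc+\Bc$.
\end{lemma}
\begin{proof}
Fix a row of reward factor $i$. From \eqref{Y} and $\E_kD=0$ we obtain the identity
\begin{equation}\label{split}
\E_k[(q-u)D]=\frac1\lambda\E_k[(q-\bar q)Y]+\E_k[FD],\qquad F=(q-\bar q+\lambda)\Big(1-\frac u\lambda\Big).
\end{equation}
The second term is the price of not knowing $u$. Among environments with the same label, $F$ varies negligibly, so we may replace $D$ by $\tilde D$ in this term. Lemma \ref{lem:visit} gives $|F|\lesssim(q+\lambda)\sqrt{\tau\eps/\lambda}$. Lemma \ref{lem:tilde} then gives $|F\tilde D|\lesssim\tau(1+\sigma)\beta$.

For the first term, note that $|D-\tilde D|\le2b_i+\delta$, because $\Theta$ determines $r_1(e)$ to within $\delta$. By \eqref{Y} and Lemma \ref{lem:tilde},
\[
\E_kY^2\lesssim(\sigma_i^2+\tau b_i^2)\E_ku+\tau^2(1+\sigma)^2\E_k\beta .
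\]
Apply \eqref{cov} with a single index and $B=\tau(1+\sigma\sqrt{2c_0\Lambda})$. Its last term is negligible by the sub-Gaussian tail bound. Using $\bar q\lesssim\lambda$ and $2\sqrt{xy}\le x+y$, we conclude that
\[
\E_k[(q-u)D]\lesssim\sqrt{\frac\iota\lambda\,(\sigma_i^2+\tau b_i^2)\,\E_ku}+\tau(1+\sigma)\Big(\sqrt\Lambda\,\frac\iota\lambda+\E_k\beta\Big).
\]
Now sum over episodes and over the rows of factor $i$. For each row $\E\sum_k\iota_k/\lambda_k\lesssim\Lambda^2$, and in each episode $\sum_eu_k(e)=\tau$. By Cauchy--Schwarz, the square roots contribute at most a constant times the $i$th term of $\Rc$. By \eqref{beta}, the other terms contribute $O(\tau(1+\sigma)d\Lambda^3)$ per row.
\end{proof}

\subsection{Regret bounds}

It remains to bound $\Delta^P_k$. Fix a typical episode and write $V(Q,\mu)=V(Q,\mu,\bar r)$. Let $\bar V_h$ and $\bar g_h$ be the optimal values and gaps of the mean MDP, and put
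\[
G=\sum_h\bar g_h(x_h)\in[0,\tau^2],\qquad\Xi=\sum_h\big(P(x_h)-\bar P(x_h)\big)\bar V_{h+1}.
\]
Applying \eqref{tele} to the mean MDP and averaging under $P$ gives
\begin{equation}\label{value}
V(P,\mu)=\rho\bar V_1-\E^{P,\mu}G+\E^{P,\mu}\Xi .
\end{equation}

We linearize $\Xi$ as in \cite{tian,chen}. Let $f_{h,x,j}:\Sc_j\to[-\tau,\tau]$ be obtained from $\bar V_{h+1}-\bar P(x)\bar V_{h+1}$ by integrating out every coordinate except $j$ under $\bar P(x)$. These functions are orthogonal projections onto mutually orthogonal subspaces of $L^2(\bar P(x))$. With $e=e^P_j(x)$ and $v_{h,x,j}=\bar P_ef_{h,x,j}^2$, we thus have
\begin{equation}\label{bessel}
\bar P_ef_{h,x,j}=0,\qquad\sum_jv_{h,x,j}\le\Var_{\bar P(x)}(\bar V_{h+1}).
\end{equation}
Let $\Xi^0=\sum_{h,j}P_{e^P_j(x_h)}f_{h,x_h,j}$. At a fixed $x$, indexing rows by their factor,
\[
P-\bar P=\sum_j\bar P_{<j}\otimes(P_j-\bar P_j)\otimes P_{>j}.
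\]
Replacing each $P_{>j}$ by $\bar P_{>j}$ produces the terms of $\Xi^0$, and changes this measure by at most $(\sum_j\|P_j-\bar P_j\|_1)^2$ in $L_1$. When $P\in\Pc_k$ we have $\|P_e-\bar P_e\|_1\lesssim\sqrt{w(e)}$. Cauchy--Schwarz and \eqref{trunc} then give
\begin{equation}\label{lin}
|\Xi-\Xi^0|\lesssim m^2\tau^2\Phi,\qquad|\Xi^0|\lesssim m\tau^2\sqrt\Phi .
\end{equation}
For a fixed policy $\mu$ we have $\E_k\E^{\bar P,\mu}\Xi^0=0$, since $\E_kP_e=\bar P_e$. By \eqref{H1}, \eqref{lin} and Lemma \ref{lem:visit}(a), $|\E^{P,\mu}\Xi^0-\E^{\bar P,\mu}\Xi^0|\lesssim m\tau^2\varphi(\mu)$. Hence
\begin{equation}\label{fixed}
|\E_k\E^{P,\mu}\Xi|\lesssim m^2\tau^2\varphi(\mu).
\end{equation}
For PSRL-Greedy, $\E^{\bar P,\bar\mu}G\le\eta$ and \eqref{H2} also give
\begin{equation}\label{greedy}
\E_k\E^{P,\bar\mu}G\lesssim\eta+\tau^2\eps .
\end{equation}
Below, $(P',\mu')$ is an independent posterior copy of $(P,\mu^*)$. Given $\Fc_k$, the pairs $(P,\mu')$ and $(P',\mu^*)$ have the same law.

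\begin{proof}[Proof of Theorem \ref{thm:ps}]
The sampled policy has $\E_kV(P,\mu')=\E_kV(P',\mu^*)$. For PSRL-Greedy, \eqref{value}, \eqref{fixed}, \eqref{greedy} and $\rho\bar V_1\ge V(\bar P,\mu^*)$ give
\[
\E_kV(P,\bar\mu)\ge\E_kV(\bar P,\mu^*)-O(\eta+m^2\tau^2\eps).
\]
In both cases it suffices to bound $|V(P,\mu^*)-V(Q,\mu^*)|$ for $Q\in\Pc_k$. Let $W_k$ be the variance of $\sum_h\bar r(x_h)$ under $\Prob^{P,\mu^*}$. Apply \eqref{H1} to this sum minus its mean, and \eqref{H2} to the square of that difference. This bounds the difference in values by $O(\sqrt{\varphi(\mu^*)W_k}+\tau\varphi(\mu^*))$. Therefore
\begin{equation}\label{first}
\Delta^P_k\lesssim\sqrt{\eps_k\,\E_kW_k}+\eta+m^2\tau^2\eps_k .
\end{equation}

To bound $W_k$, write
\[
\bar r(x)=r^*(x)+\big(\E_k[r_k(x)\mid\Theta]-r^*(x)\big)-\sum_i\tilde D(e^R_i(x)).
\]
The gaps of $\mu^*$ in $M^*$ have a sum that is at most $\tau^2$ and has mean at most $\eta$. By \eqref{tele} and Lemma \ref{lem:var}, $\sum_hr^*(x_h)$ therefore has variance $O(\Psi\tau+\tau^2\eta)$. The middle term is at most $2b+l\delta$ in absolute value. The last term, summed along the trajectory, has second moment at most $l\tau\sum_eq(e)\tilde D(e)^2$. By Lemma \ref{lem:tilde} and \eqref{beta},
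\[
\E\sum_kW_k\lesssim(\E[\Psi]+\tau b^2)T+\tau^2\eta L+\tau^2(1+\sigma)^2\,lN_R\,d\Lambda^2 .
\]
Sum \eqref{first} using Cauchy--Schwarz, $\E\sum_k\eps_k\lesssim d_P\Lambda^2$ and $l\le N_R$. The result is
\[
\E\sum_k\Delta^P_k\lesssim\Lambda\sqrt{(\E[\Psi]+\tau b^2)d_PT}+\Bc .
\]
Lemma \ref{lem:reward} and \eqref{decomp} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coin}]
We may assume $N_P\Lambda_\Xc\le d_P\Lambda$, since otherwise Theorem \ref{thm:ps} implies the claim. By symmetry and \eqref{H2},
\[
\E_k\E^{P,\mu'}G=\E_k\E^{P',\mu^*}G\le2\,\E_k\E^{P,\mu^*}G+O(\tau^2\eps).
\]
The sampled policy is played with probability $1/2$, which cancels the factor $2$. This is the purpose of the coin. With \eqref{greedy} we obtain $\E_k\E^{P,\mu_k}G\le\E_k\E^{P,\mu^*}G+O(\eta+\tau^2\eps)$. Now \eqref{value}, \eqref{lin} and \eqref{fixed} give
\begin{equation}\label{second}
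\Delta^P_k\le\E_k\E^{P,\mu^*}\Xi^0+O(\eta+m^2\tau^2\eps).
\end{equation}

Fix a row $e$ of transition factor $j$. Let $I_e$ be the set of pairs $z=(h,x)$ such that $x$ uses $e$, and put
\[
q_z=\Prob^{P,\mu^*}(x_h=x),\qquad f_z=f_{h,x,j},\qquad v_z=v_{h,x,j},\qquad D_z=P_ef_z .
\]
Then $\sum_zq_z=q(e)$, $|I_e|\le\tau|\Xc|$ and $\E_kD_z=0$. The row contributes $\sum_z\E_k[q_zD_z]$ to the first term of \eqref{second}. The posterior means $\bar q_z$ are the probabilities of state-action optimality studied in \cite{vapor}.

Let $Y_z$ be the sum of $f_z$ over the outcomes of row $e$ observed in episode $k$. Then $|Y_z|\le\tau^2$ and, as in \eqref{Y},
\[
\E_k[Y_z\mid\theta]=uD_z,\qquad\E_k[Y_z^2\mid\theta]\le2u(P_ef_z^2+\tau D_z^2).
\]
When $P\in\Pc_k$ we have $|D_z|\lesssim\tau\sqrt w$, and $P_ef_z^2\lesssim v_z+\tau^2w$ by \eqref{H2}. Since $\lambda w\le2\tau\eps$, it follows that $\E_kY_z^2\lesssim\lambda v_z+\tau^4\eps$. As in \eqref{split},
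\[
\E_k[q_zD_z]=\frac1\lambda\E_k[(q_z-\bar q_z)Y_z]+\E_k\Big[(q_z-\bar q_z)\Big(1-\frac u\lambda\Big)D_z\Big].
\]
By Lemma \ref{lem:visit}, the second terms sum over $z$ to $O(\bar q\sqrt{\tau\eps/\lambda}\;\tau\sqrt w)=O(\tau^2\eps)$. Applying \eqref{cov} with $B=\tau^2$ to the first terms gives
\[
\sum_{z\in I_e}\E_k[q_zD_z]\lesssim\sqrt{\frac\iota\lambda\sum_{z\in I_e}\bar q_zv_z}+\tau^2\Big(\frac\iota\lambda+\eps\Big).
\]

By \eqref{move}, $\E\sum_{k,e}\iota/\lambda\lesssim N_P\Lambda\Lambda_\Xc$. By \eqref{bessel},
\[
\sum_e\sum_{z\in I_e}\bar q_zv_z\le\E_k\E^{P,\mu^*}\sum_h\Var_{\bar P(x_h)}(\bar V_{h+1})\lesssim\tau^2+\tau^3\eps .
\]
The last step changes the trajectory law to $\Prob^{\bar P,\mu^*}$ by \eqref{H2} and then applies Lemma \ref{lem:var}. Summing \eqref{second} with Cauchy--Schwarz gives
\[
\E\sum_k\Delta^P_k\lesssim\sqrt{\tau N_PT\Lambda\Lambda_\Xc}+\tau^2N_P\Lambda\Lambda_\Xc+\tau^2(N_P+m^2)d_P\Lambda^2+\eta L .
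\]
The last three terms are $O(\Bc)$. Lemma \ref{lem:reward} and \eqref{decomp} complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adv}]
We use minimax duality as in \cite{bdkp}. Let the agent replace each observed reward $y$ of factor $i$ by $C_i$ with probability $y/C_i$, and by $0$ otherwise. Means and regret are unchanged, and our assumptions hold with $b_i=\sigma_i=C_i$. There are now finitely many histories, and so finitely many deterministic algorithms.

Let $U$ be the smaller of the bounds in Theorems \ref{thm:ps} and \ref{thm:coin}, with $\eta=0$ and with $2\tau$ in place of $\E[\Psi]+\tau b^2$. Every prior admits a mixture of deterministic algorithms with Bayesian regret at most $U$. By von Neumann's theorem, every finite set of environments admits one mixture with expected regret at most $U$ on each of its members. Each environment imposes a closed condition on the compact simplex of mixtures. Hence one mixture meets all of these conditions.
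\end{proof}

Corollary \ref{cor} follows by taking $b_i=\sigma_i=C_i=1/l$, $N_P=mJ$, $d_P=mJK$ and $N_R\le mJ$.

\section{Conclusion}

Posterior sampling in factored MDPs does not need fixed rewards. With greedy play in half of the episodes, its leading cost for unknown dynamics matches or improves the best bound we know for fixed rewards. Several questions remain. The additive term $\Bc$ is polynomial but large, and we have not tried to minimize it. We have not shown that the transition term is optimal for every graph. The Bayesian algorithms require exact posterior computations and a planner. Finally, Theorem \ref{thm:adv} is an existence result in expectation. An explicit prior-free algorithm with the same rate, holding with high probability or against adaptive adversaries, is left open.

\begin{thebibliography}{99}\small
\bibitem{ovr} I. Osband and B. Van Roy. Near-optimal reinforcement learning in factored MDPs. \emph{NeurIPS}, 2014.
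\bibitem{tian} Y. Tian, J. Qian and S. Sra. Towards minimax optimal reinforcement learning in factored Markov decision processes. \emph{NeurIPS}, 2020.
\bibitem{chen} X. Chen, J. Hu, L. Li and L. Wang. Efficient reinforcement learning in factored MDPs with application to constrained RL. \emph{ICLR}, 2021.
\bibitem{xu} Z. Xu and A. Tewari. Reinforcement learning in factored MDPs: oracle-efficient algorithms and tighter regret bounds for the non-episodic setting. \emph{NeurIPS}, 2020.
\bibitem{rm} A. Rosenberg and Y. Mansour. Oracle-efficient regret minimization in factored MDPs with unknown structure. \emph{NeurIPS}, 2021.
\bibitem{goo} T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
\bibitem{jin} C. Jin, T. Jin, H. Luo, S. Sra and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. \emph{ICML}, 2020.
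\bibitem{kulkarni} A. Kulkarni, K. Nguyen, W. Chang and Y. Dai. Introducing feedback delays to non-delayed adversarial MDPs: optimal $\sqrt S$ and $\sqrt K$ dependencies in tabular and linear AMDPs. arXiv:2611.17214, 2026.
\bibitem{li} M. Li and T. Tsuchiya. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.
\bibitem{zhang} M. Zhang. B$^2$OMD: near-optimal regret guarantee for adversarial MDPs with unknown transitions and bandit feedback. arXiv:2611.38473, 2026.
\bibitem{lwz} H. Liu, C.-Y. Wei and J. Zimmert. Decision making in hybrid environments: a model aggregation approach. arXiv:2502.05974, 2025.
\bibitem{russo} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{JMLR}, 2016.
\bibitem{bdkp} S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{COLT}, 2015.
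\bibitem{bs} S. Bubeck and M. Sellke. First-order Bayesian regret analysis of Thompson sampling. arXiv:1902.00681, 2019.
\bibitem{ets} T. Jin, X. Yang, X. Xiao and P. Xu. Thompson sampling with less exploration is fast and optimal. \emph{ICML}, 2023.
\bibitem{jayram} T. S. Jayram. Hellinger strikes back: a note on the multi-party information complexity of AND. \emph{RANDOM}, 2009.
\bibitem{foster} D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem{azar} M. G. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. \emph{ICML}, 2017.
\bibitem{ct} T. Cover and J. Thomas. \emph{Elements of Information Theory}, second edition. Wiley, 2006.
\bibitem{vapor} J. Tarbouriech, T. Lattimore and B. O'Donoghue. Probabilistic inference in reinforcement learning done right. \emph{NeurIPS}, 2023.
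\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 2002.
\end{thebibliography}

\appendix
\section{Bounding the movement of the posterior}\label{app:mart}

\begin{proof}[Proof of Lemma \ref{lem:move}]
By Lemma \ref{lem:visit}(b), it suffices to prove \eqref{move} with $\max\{\bar q_k,1/L\}$ in place of $\lambda_k$ and with $k$ ranging over all episodes.

Fix $t\in[1/L,\tau]$. Let $\kappa$ be the first $k\le L$ with $\bar q_k\le t$, and let $E$ be the event that there is one. Optional stopping gives
\begin{equation}\label{stop1}
\E[q\mathbf 1_E]=\E[\bar q_\kappa\mathbf 1_E]\le t .
\end{equation}
The inequality $(\sqrt y-\sqrt x)^2\le y\log(y/x)-y+x$ and the martingale property give
\[
\iota_k\le\sum_z\Big(\bar q_{k,z}\log\frac\tau{\bar q_{k,z}}-\E_k\Big[\bar q_{k+1,z}\log\frac\tau{\bar q_{k+1,z}}\Big]\Big).
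\]
Each term $y\log(\tau/y)$ is nonnegative. Telescoping from $\kappa$ and applying Jensen's inequality over $z$, we obtain
\begin{equation}\label{stop2}
\E\sum_k\iota_k\mathbf 1\{\bar q_k\le t\}\le\E\Big[\mathbf 1_E\,\bar q_\kappa\log\frac{\tau|I|}{\bar q_\kappa}\Big]\le t\,\big(1+\log(|I|T)\big).
\end{equation}
The last step uses that $y(1+\log(\tau|I|/y))$ increases on $[0,\tau]$ and that $\tau/t\le T$. For $y\in[0,\tau]$,
\[
\frac1{\max\{y,1/L\}}=\frac1\tau+\int_{1/L}^\tau\mathbf 1\{y\le t\}\frac{dt}{t^2}.
\]
Apply this with $y=\bar q_k$ and \eqref{stop2}, and with $y=\min_k\bar q_k$ and \eqref{stop1}. The case $t=\tau$ handles the term $1/\tau$. The resulting bounds are $(1+\log T)(1+\log(|I|T))$ and $1+\log T$, which proves \eqref{move}.

For \eqref{cov}, condition on $\Fc_{k+1}$ to replace $q_z$ by $\bar q_{k+1,z}$. With $\zeta_z=\sqrt{\bar q_{k+1,z}}-\sqrt{\bar q_{k,z}}$ we have $\bar q_{k+1,z}-\bar q_{k,z}=2\sqrt{\bar q_{k,z}}\,\zeta_z+\zeta_z^2$. Apply Cauchy--Schwarz to the first part. For the second, use $\zeta_z^2|Y_z|\le B\zeta_z^2+\tau(|Y_z|-B)_+$.
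\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:label}]
Here $k$ ranges over all episodes. Let $p_k$ be the posterior probability, given $\Fc_k$, of the true value of $\Theta$. By Bayes' rule, $p_{k+1}/p_k$ is the density of the first law in the statement with respect to the second. Hence
\[
\E\big[\sqrt{p_k/p_{k+1}}\;\big|\;\Fc_k,\Theta\big]=1-\alpha_k/2\le\exp(-\alpha_k/2).
\]
It follows that $p_k^{-1/2}\exp(\frac12\sum_{t<k}\alpha_t)$ is a supermartingale. Its initial mean is $\sum_\vartheta\sqrt{\Prob(\Theta=\vartheta)}\le\sqrt M$. Since $p_{L+1}\le1$, Markov's inequality gives the claim.
\end{proof}

\section{Lower bounds}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:reward}]
Give each reward factor its own state variable in $\{0,\dots,J\}$ and its own action variable in $\{1,\dots,J\}$. The state starts at $0$, moves to the first action chosen and stays there. In episode $k$, factor $i$ pays nothing in state $0$ and pays $C_i\xi_{k,i,y}$ in state $y\ge1$. Each factor is then a $J$-armed bandit with payoffs scaled by $(\tau-1)C_i$, and the regret is the sum of the regrets in these bandits.

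By \cite[Theorem 5.1]{auer}, there is a distribution over payoff tables with entries in $[0,1]$ under which every bandit algorithm has expected regret at least $\frac1{20}\min\{\sqrt{JL},L\}$. Draw the tables of the $l$ factors independently from it. For any one factor, the others act only as internal randomization. The total is at least $\frac{\tau-1}{20}\sum_iC_i\sqrt{JL}\ge\frac1{40}\sum_iC_i\sqrt{\tau JT}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ps}]
There is a start state, $A$ middle states and $2A$ final states $(s,y)$, with $s\in\{1,\dots,A\}$ and $y=\pm1$. The first action selects a middle state. The first two actions together therefore select one of $A^2$ \emph{arms}. Arm $i$ leads to $(s,y)$ with probability $(1+\gamma y\xi_{i,s})/(2A)$, where the $\xi_{i,s}$ are independent uniform signs and $\gamma^2=A^3/(2L)$. Final states lead back to the start.

Name two of the actions $+$ and $-$. Draw an arm $i^*$ uniformly and independently of $\xi$. Let $\mu^\circ$ select arm $i^*$, take the action $y\xi_{i^*,s}$ in state $(s,y)$, and take $+$ in the other middle states.

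Rewards are noiseless. In the first $L/2$ episodes, action $+$ in a final state pays $1/2$ and nothing else pays. In the remaining episodes the reward is a sum of three parts:
\begin{itemize}
\item $1/2$ for any action other than $+$ in a final state;
\item $1/4$ for agreeing with $\mu^\circ$;
\item a constant in $[0,1/4)$ that encodes $(i^*,\xi)$ injectively.
\end{itemize}
In the time average, the payments of $1/2$ do not depend on the action. Hence $\mu^\circ$ is the unique optimal policy of $M^*$. Episode $L/2+1$ contributes at least $-3$ to the regret and reveals the environment. Later episodes contribute zero.

In the first half, $i^*$ remains uniform and independent of $\xi$ under the posterior, so PSRL selects arms uniformly and independently. The policy $\mu^\circ$ ends with action $+$ with probability $(1+\gamma)/2$. In episode $k$, PSRL does so with probability $(1+\gamma a_k)/2$, where $a_k=\E[(\E_k\xi_{i,s})^2]$. By symmetry $a_k$ does not depend on $(i,s)$.

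The posterior of $\xi_{i,s}$ depends only on the signs $y$ observed with arm $i$ and index $s$. Their number is independent of $\xi$ and has mean at most $L/(2A^3)$. Each carries at most $\gamma^2$ nats of information about $\xi_{i,s}$. By Pinsker's inequality,
\[
a_k\le2I(\xi_{i,s};\Fc_k)\le\gamma^2L/A^3=1/2 .
\]
Each of the first $L/2$ episodes thus has expected regret $\gamma(1-a_k)/4\ge\gamma/8$. Their total is at least $\gamma L/16\ge\sqrt{A^3L}/23$.
\end{proof}

\end{document}
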